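# A short stability proof for a neural field self-organizing map

Claude

*Autonomous unpublished manuscript*

**Abstract** This work gives a short proof of the stability theorem of Detorakis, Chaillet and Rougier for a neural field coupled with an Oja-like learning rule. The theorem concerns a fixed stimulus, a compact domain, Lipschitz nonlinearities and a bounded excitatory kernel. It states that an equilibrium is locally exponentially stable if the lateral coupling is weak enough in $L_2$ and the excitation at the equilibrium has a positive lower bound. We multiply the errors by a growing exponential and show, by checking two signs, that they remain bounded. No Lyapunov functional has to be constructed. Under the original assumptions, the argument also provides an explicit region of attraction and a range of decay rates that is optimal for this class of systems.

**Keywords** self-organizing maps, neural fields, exponential stability, invariant sets, neural networks.

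## 1 Introduction

Self-organizing maps (SOMs) learn, without supervision, to represent their inputs on a low-dimensional array of neurons. The best known is Kohonen's algorithm [9], and Rougier and Boniface [13] proposed a variant whose learning parameters do not depend on time.

Detorakis and Rougier [5, 6] built on this variant to model topographic maps in the somatosensory cortex. In their model, the activity of a neural field sets the rate at which feed-forward weights adapt, through a rule related to Oja's [11]. Detorakis, Chaillet and Rougier [4, Theorem 1] then studied a class of such systems with Lipschitz nonlinearities and a bounded excitatory kernel. They proved that an equilibrium is locally exponentially stable under two conditions: weak lateral coupling, and uniformly positive excitation at the equilibrium. Their proof, the only one we know of, relies on a quadratic Lyapunov functional.

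In this work, we prove the same theorem, with the same assumptions, by a shorter route. The proof in [4] uses an exit time to make sure that its Lyapunov estimate stays valid. We observe that, once the errors are multiplied by $e^{\lambda t}$, the exit-time argument proves the theorem by itself. While the rescaled activity error is in a small ball, the rescaled weight error cannot grow. While the latter has not grown, the former cannot reach the boundary of the ball. Both are thus bounded, which is the desired exponential decay.

The tools are classical. Checking invariance on the boundary of a set goes back to Nagumo [10]. Comparison with an exponential at a first crossing time is familiar from Halanay's inequality [8], and exponential weights have been used for delayed Hopfield networks [3]. The two kernel estimates we need appear in [4], and we prove them again. Our contribution is to show that they suffice without the Lyapunov construction.

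Section 2 describes the model and Section 3 states the results. Section 4 tests their sharpness on an example. Section 5 compares the argument with earlier work, and Section 6 contains the proofs.

## 2 Self-organizing neural fields

Let $\Omega\subset\mathbb R^q$ be a compact connected set representing the cortex. The model of [5, 6], as written in [4], couples a membrane potential $u(r,t)\in\mathbb R$ with feed-forward weights $w_f(r,t)\in\mathbb R^m$. During the presentation of a stimulus $p$, encoded by a fixed vector $s(p)\in\mathbb R^m$, it reads

$$\tau\frac{\partial u}{\partial t}(r,t)=-u(r,t)+\int_\Omega w_l(r,r')\operatorname{rect}(u(r',t))\,dr'+1-\frac{|w_f(r,t)-s(p)|_1}{m},\tag{1a}$$

$$\frac{\partial w_f}{\partial t}(r,t)=\gamma\,\big(s(p)-w_f(r,t)\big)\int_\Omega w_e(r,r')\operatorname{rect}(u(r',t))\,dr'.\tag{1b}$$

Here $\tau>0$ is a time constant, $\gamma>0$ is the learning rate, $|\cdot|_1$ is the 1-norm on $\mathbb R^m$, and $\operatorname{rect}(\xi)=\max\{\xi,0\}$. The excitatory and lateral kernels are

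$$w_e(r,r')=K_e e^{-|r-r'|^2/2\sigma_e^2},\qquad w_l(r,r')=w_e(r,r')-K_i e^{-|r-r'|^2/2\sigma_i^2},\tag{2}$$

with $K_e,K_i,\sigma_e,\sigma_i>0$.

In Eq. (1b), the activity affects only the speed at which the weights move toward $s(p)$. This is the feature that our proof exploits.

## 3 Explicit conditions for stability

### 3.1 Model under study

We work with the general class considered in [4]:

$$\tau\dot u=-u+N_l(u)+f_s\big(w_f-s(p)\big),\tag{3a}$$

$$\dot w_f=-\gamma\,N_e(u)\,\big(w_f-s(p)\big),\tag{3b}$$

where $\tau,\gamma>0$ and

$$N_j(v)(r):=\int_\Omega w_j(r,r')f_j(v(r'))\,dr',\qquad j\in\{l,e\}.$$

The kernel $w_l$ belongs to $L_2(\Omega^2,\mathbb R)$, and $w_e$ is measurable and bounded. The functions $f_l,f_e:\mathbb R\to\mathbb R$ and $f_s:\mathbb R^m\to\mathbb R$ have Lipschitz constants $\ell_l,\ell_e,\ell_s$. No sign, symmetry, monotonicity or differentiability is assumed.

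The state $z=(u,w_f)$ lies in the Hilbert space $H=L_2(\Omega,\mathbb R\times\mathbb R^m)$, and $\|\cdot\|$ denotes the spatial $L_2$-norm.

We use the Picard–Lindelöf theorem in the following form [12, Chapter 6, Theorem 1.4, with zero generator]. If $F:H\to H$ is Lipschitz on bounded sets, then each initial state gives a unique maximal $C^1$ solution of $\dot z=F(z)$, and this solution exists for all $t\ge0$ if it is bounded. Section 6.1 checks that this applies to Eq. (3).

### 3.2 Equilibrium patterns

As in [4], the equilibria under study are the pairs $z^*=(u^*,w_f^*)\in H$ satisfying

$$u^*=f_s(0)+N_l(u^*),\qquad w_f^*=s(p).\tag{4}$$

Under condition (6) below, $N_l$ is a contraction of $L_2(\Omega,\mathbb R)$, as Eq. (11) shows. There is then exactly one such pair.

### 3.3 Stability analysis of Eq. (3)

The equilibrium $z^*$ is *locally exponentially stable* if there exist $k,\lambda>0$ such that every solution starting close enough to $z^*$ in $H$ satisfies

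$$\|z(t)-z^*\|\le k\,\|z(0)-z^*\|\,e^{-\lambda t},\qquad\forall t\ge0.\tag{5}$$

The first assertion below is Theorem 1 of [4]. The second is the quantitative form in which we prove it in Section 6.1.

**Theorem 1.** *Consider Eq. (3) on a compact connected set $\Omega\subset\mathbb R^q$, with $w_l\in L_2(\Omega^2,\mathbb R)$, $w_e$ measurable and bounded, and $f_l,f_e,f_s$ Lipschitz. An equilibrium $(u^*,w_f^*)$ given by Eq. (4) is locally exponentially stable whenever*

$$\kappa:=\ell_l\left(\int_\Omega\int_\Omega w_l(r,r')^2\,dr'dr\right)^{1/2}<1,\tag{6}$$

$$c:=\inf_{r\in\Omega}\int_\Omega w_e(r,r')f_e(u^*(r'))\,dr'>0.\tag{7}$$

*More precisely, under these conditions, take any rate $\lambda$ with $0<\lambda<\lambda^*:=\min\{(1-\kappa)/\tau,\ \gamma c\}$, and set*

$$\delta:=1-\kappa-\lambda\tau>0,\qquad L:=\ell_e|\Omega|^{1/2}\sup|w_e|,$$

$$R_0:=\max\Big\{\|u(0)-u^*\|,\ \frac{\ell_s}{\delta}\|w_f(0)-w_f^*\|\Big\}.$$

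*If the initial state satisfies*

$$LR_0<c-\lambda/\gamma,\tag{8}$$

*then the solution exists for all $t\ge0$ and obeys*

$$\|u(t)-u^*\|\le R_0\,e^{-\lambda t},\qquad\|w_f(t)-w_f^*\|\le\|w_f(0)-w_f^*\|\,e^{-\lambda t}.\tag{9}$$

The two numbers defining $\lambda^*$ have a direct meaning. The first is a guaranteed relaxation rate of the field when the weights are at equilibrium. The second is the slowest learning speed when the activity is at equilibrium. The constants $\ell_s$ and $L$, which measure the interaction between activity and weights, affect only the overshoot and the region (8).

### 3.4 Stability analysis of the SOM neural fields

Eq. (1) corresponds to $f_l=f_e=\operatorname{rect}$ and $f_s(\xi)=1-|\xi|_1/m$. As observed in [4, Corollary 1], condition (7) then holds automatically. We recall why in Section 6.2.

**Corollary 1.** *Let $\Omega\subset\mathbb R^q$ be compact, connected and of positive measure. If the kernels (2) satisfy*

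$$\int_\Omega\int_\Omega w_l(r,r')^2\,dr'dr<1,$$

*then the equilibrium (4) of Eq. (1) is locally exponentially stable, and the quantitative part of Theorem 1 applies to it.*

## 4 Assessment on an explicitly solvable field

A linear example shows that the short argument loses nothing on the decay rate. Take $\Omega=[0,1]$, $m=1$, $s(p)=0$ and $f_l(\xi)=f_s(\xi)=\xi$. Take also the constant functions $w_l\equiv\kappa\ge0$, $w_e\equiv1$ and $f_e\equiv c$, in agreement with the notation of (6) and (7). The origin is an equilibrium, and spatially constant solutions satisfy

$$\tau\dot u=-(1-\kappa)u+w_f,\qquad\dot w_f=-\gamma c\,w_f.\tag{10}$$

Hence $w_f(t)=w_f(0)e^{-\gamma ct}$. If $w_f(0)=0$, we also have $u(t)=u(0)e^{-(1-\kappa)t/\tau}$.

### 4.1 Stable case

Let $\kappa<1$ and $c>0$. The solutions above rule out Eq. (5) for every $\lambda>\lambda^*$. When $(1-\kappa)/\tau=\gamma c$, Eq. (10) gives

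$$u(t)=\big(u(0)+w_f(0)\,t/\tau\big)e^{-\lambda^*t},$$

which rules out $\lambda=\lambda^*$ as well. The range of rates in Theorem 1 therefore cannot be enlarged for the class (3) as a whole.

### 4.2 Unstable case

If $\kappa>1$ or $c<0$, Eq. (10) has unbounded solutions starting arbitrarily close to the origin. If $\kappa=1$ or $c=0$, it has solutions starting arbitrarily close to the origin that do not converge to it. Neither condition of Theorem 1 can thus be dropped or made non-strict, although a particular system may be stable without satisfying them.

## 5 Conclusion

We have derived the stability theorem of [4] from a kernel estimate, a rescaling and two sign checks.

The original proof shares with ours the Cauchy–Schwarz bounds on the kernels and the use of an exit time. In addition, it:

- forms a weighted sum $V$ of the squared errors and compares it with the squared norm of the full error;
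- splits the cross term in $\dot V$ by Young's inequality, with a free parameter;
- tunes that parameter and the weight in $V$ to obtain $\dot V\le-\alpha V$;
- integrates this inequality and converts it back into a norm estimate, from which the exit time is shown to be infinite.

None of these four steps occurs here. The two errors are never added in the dynamical argument, so there is no cross term to absorb. Staying near the equilibrium and converging exponentially to it become a single statement about the rescaled variables.

Related results address different systems. Neural fields with fixed weights have been studied through Lyapunov functionals [7], and through variation of constants and Grönwall's lemma [1]. Contraction theory gives stability tests for finite networks with Hebbian or Oja-like plasticity and bounded differentiable activations [2]. We use none of these results.

Like the original theorem, Theorem 1 is local and concerns one fixed stimulus. It does not address the quality of the map learned from a sequence of stimuli.

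## 6 Proof of the theoretical results

### 6.1 Proof of Theorem 1

**Kernel estimate.** For $j\in\{l,e\}$, $v_1,v_2\in L_2(\Omega,\mathbb R)$ and almost every $r$, the Cauchy–Schwarz inequality gives

$$|N_j(v_1)(r)-N_j(v_2)(r)|\le\ell_j\,\|w_j(r,\cdot)\|\,\|v_1-v_2\|.$$

Taking the $L_2$-norm in $r$ for $j=l$, and the $L_\infty$-norm for $j=e$, we get

$$\|N_l(v_1)-N_l(v_2)\|\le\kappa\|v_1-v_2\|,\qquad\|N_e(v_1)-N_e(v_2)\|_\infty\le L\|v_1-v_2\|.\tag{11}$$

Since $\Omega$ has finite measure, $N_l(0)+f_s(0)\in L_2$ and $N_e(0)\in L_\infty$. The right-hand side of Eq. (3) therefore maps $H$ into $H$ and is Lipschitz on bounded sets. Consider the maximal solution from an initial state satisfying (8).

**Rescaling.** Let

$$x(t):=e^{\lambda t}\big(u(t)-u^*\big),\qquad y(t):=e^{\lambda t}\big(w_f(t)-w_f^*\big).$$

By Eqs. (3) and (4),

$$\tau\dot x=-(1-\lambda\tau)x+e^{\lambda t}\big[N_l(u)-N_l(u^*)\big]+e^{\lambda t}\big[f_s(w_f-w_f^*)-f_s(0)\big],$$

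$$\dot y=\big(\lambda-\gamma N_e(u)\big)\,y.$$

The last two terms of the first equation have norms at most $\kappa\|x\|$ and $\ell_s\|y\|$. In the second, (7) and (11) give $N_e(u)\ge c-L\|u-u^*\|\ge c-L\|x\|$ almost everywhere. Taking inner products with $x$ and $y$ respectively,

$$\frac\tau2\frac{d}{dt}\|x\|^2\le\big(\ell_s\|y\|-\delta\|x\|\big)\,\|x\|,\tag{12a}$$

$$\frac1{2\gamma}\frac{d}{dt}\|y\|^2\le\big(L\|x\|-(c-\lambda/\gamma)\big)\,\|y\|^2.\tag{12b}$$

**Two signs.** Take any $R>R_0$ with $LR\le c-\lambda/\gamma$. By (8), every $R$ slightly larger than $R_0$ qualifies. We have $\|x(0)\|<R$. Suppose that $\|x\|$ reaches $R$, and let $T>0$ be the first time it does.

On $[0,T]$, the right-hand side of (12b) is nonpositive. Hence

$$\ell_s\|y(T)\|\le\ell_s\|y(0)\|\le\delta R_0<\delta R=\delta\|x(T)\|.$$

By (12a), the derivative of $\|x\|^2$ at $T$ is then negative. This is impossible, because $\|x\|^2$ reaches $R^2$ from below.

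Thus $\|x\|<R$ on the whole interval of existence, and (12b) gives $\|y\|\le\|y(0)\|$ there. The solution is bounded, so it exists for all $t\ge0$. Letting $R$ decrease to $R_0$ proves (9).

Finally, $R_0\le K\|z(0)-z^*\|$ with $K:=\max\{1,\ell_s/\delta\}$. Since $c-\lambda/\gamma>0$, condition (8) holds on a ball around $z^*$. On that ball, (9) yields (5) with $k=K+1$. ∎

### 6.2 Proof of Corollary 1

We follow [4]. Since $\ell_l=1$, the assumption is condition (6). If $\operatorname{rect}(u^*)$ vanished almost everywhere, Eq. (4) would give $u^*=f_s(0)=1$, a contradiction. With $D$ the diameter of $\Omega$, it follows that

$$c\ge K_e\,e^{-D^2/2\sigma_e^2}\int_\Omega\operatorname{rect}(u^*(r'))\,dr'>0.$$

Condition (7) holds, and Theorem 1 applies. ∎

## References

[1] M. V. Bolelli and D. Prandi. Neural field equations with time-periodic external inputs and some applications to visual processing. arXiv:2407.17294, 2024.

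[2] V. Centorrino, F. Bullo and G. Russo. Modeling and contractivity of neural-synaptic networks with Hebbian learning. arXiv:2204.05382, 2022.

[3] T. Chen. Global exponential stability of delayed Hopfield neural networks. *Neural Networks*, 14:977–980, 2001.

[4] G. Detorakis, A. Chaillet and N. P. Rougier. Stability analysis of a neural field self-organizing map. *Journal of Mathematical Neuroscience*, 10, 2020. doi:10.1186/s13408-020-00097-6.

[5] G. Detorakis and N. P. Rougier. A neural field model of the somatosensory cortex: formation, maintenance and reorganization of ordered topographic maps. *PLoS ONE*, 7(7):e40257, 2012.

[6] G. Detorakis and N. P. Rougier. Structure of receptive fields in a computational model of area 3b of primary sensory cortex. *Frontiers in Computational Neuroscience*, 8:76, 2014.

[7] O. Faugeras, F. Grimbert and J.-J. Slotine. Absolute stability and complete synchronization in a class of neural fields models. *SIAM Journal on Applied Mathematics*, 69:205–250, 2008.

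[8] A. Halanay. *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

[9] T. Kohonen. Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, 43:59–69, 1982.

[10] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan*, 24:551–559, 1942.

[11] E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15:267–273, 1982.

[12] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

[13] N. P. Rougier and Y. Boniface. Dynamic self-organising map. *Neurocomputing*, 74:1840–1847, 2011.
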